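# Grouping commodities by sink in generalized flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Commodities that share a source can be merged into one, in traditional and generalized flow problems alike. In traditional networks the same is true of commodities that share a sink. We determine, up to one logarithmic factor, how much of this second rule survives for generalized concurrent flow in lossy networks. Our measure is the size of a linear program, with real coefficients, that takes the capacities and demands as its right-hand side. Consider $m$ arcs, $2\le k\le m/2$ commodities with one sink, capacities and demands in $[1,M]$ with $M\ge m^{16}$, and relative error $\epsilon\le 1/2$. Then size $\Omega(m\min\{k,\epsilon^{-1}\log M\})$ can be necessary, even when every source-sink path has two arcs. Size $O(m\min\{k,\epsilon^{-1}\log^2M\})$ suffices in every lossy network. In particular, among exact formulations, the standard one with a separate flow for each commodity is optimal up to a constant factor in the worst case. The lower bound is unconditional. It extends to Bellman–Ford style recurrences for generalized shortest paths, but not to the running time of arbitrary algorithms.

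## 1. Introduction

In a *lossy network*, each arc $e$ passes on only a fraction $\gamma(e)\in(0,1]$ of the flow that enters it. This fraction is the *gain factor* of the arc. We study two problems in which all commodities have the same destination.

**Single-sink concurrent flow:** *Given sources $s_1,\dots,s_k$, a sink $t$, capacities $u$ and demands $d$, find the largest $\lambda$ such that, for all $j$ simultaneously, $\lambda d_j$ units that originate at $s_j$ can be made to arrive at $t$.*

**Single-sink generalized shortest paths:** *Given nonnegative arc lengths, find for each $j$ the cheapest way to deliver one unit to $t$ from $s_j$.*

Without losses, both are single-commodity problems. Each unit that leaves a source arrives, so we may forget where it came from. With losses, the amount credited to a source depends on the route its flow takes after it meets other flow.

For example, join two sources to a node $v$ by arcs of gain 1, and join $v$ to $t$ by two arcs of gains 1 and $1/2$. Give all four arcs capacity 1. The demands $(1,1/2)$ can be met by reserving the better arc for the first commodity. They cannot be met if the commodities are mixed at $v$, since the whole mixture would then have to use the better arc.

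The example rules out only the obvious way to merge commodities. We ask what can be achieved by any linear encoding, exact or approximate. Throughout, the network has $n$ nodes and $m$ arcs, capacities and demands lie in $[1,M]$, and $\epsilon$ is the permitted relative error.

### 1.1. Previous work

Fleischer and Wayne [9] gave an $\tilde O(\epsilon^{-2}(k+m)m)$ time approximation scheme for generalized concurrent flow in lossy networks. Their shortest path subroutine runs forward from a source and serves all commodities that start there. They use this to replace $k$ by $\min\{k,n\}$ in several bounds [9, Sects. 5 and 6.3]. They give no corresponding rule for sinks, and our question is how far their grouping can be extended in that direction. A reduction to few commodities would be valuable, because single-commodity generalized flow can now be solved to high accuracy very quickly [5, 11].

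Klein and Young [12] and Blankenburg [3] proved lower bounds for classes of packing algorithms; see also Diakonikolas and Kornowski [6]. These results concern oracle calls and do not address whether commodities can be merged.

Our lower bound uses the connection between linear programs and nonnegative matrix factorizations. It was found by Yannakakis [18] and developed for approximations by Braun et al. [4]. We know of no earlier superlinear bound of this kind for single-sink flow. The closest positive result we know is Goemans's formulation of the permutahedron [10]. It yields size $O(k\log k)$ for the $k$-source, $k$-exit version of the example above when all capacities are fixed at 1.

The standard route to an approximate formulation is to round the gain factors, as in Tardos and Wayne [16], and expand the network, as Fleischer and Skutella [8] do for flows over time. Rounding errors add up along a path, so this costs a factor equal to the number of arcs on a path.

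### 1.2. Our contributions

Figure 1 summarizes our bounds.

| Concurrent flow problem | Standard formulations | Our lower bound | Our upper bound |
|---|---|---|---|
| One source, lossy, exact | $O(m)$ | | |
| One sink, no losses, exact | $O(m)$ | | |
| One sink, lossy, exact | $O(km)$ | $\Omega(km)$ | |
| One sink, lossy, error $\epsilon$ | $O(m\min\{k,L\epsilon^{-1}I\})$ | $\Omega(m\min\{k,\epsilon^{-1}I\})$, with $L=2$ | $O(m\min\{k,\epsilon^{-1}I^2\})$, for every $L$ |

**Fig. 1.** Worst-case sizes of linear formulations, for $2\le k\le m/2$, $\epsilon\le1/2$ and $M\ge m^{16}$. Here $I=\log M$, and $L$ is the largest number of arcs on a source-sink path.

Our main result is the lower bound (Theorem 1). It holds in networks with two layers of arcs, where it is tight up to a constant factor. It shows that a reformulation with $k'$ flows on the same graph, in which capacities and demands enter linearly, needs $k'=\Omega(\min\{k,\epsilon^{-1}\log M\})$. The concurrent flow bound in [9] does not depend on $M$. If we ask the same of a formulation, then grouping by sink saves only a constant factor, however large a fixed approximation ratio we accept.

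We derive two consequences. First, the same bound holds for any recurrence, built from minima, sums and scalings, that approximates the $k$ generalized shortest path values (Theorem 2). Second, an exact description of the feasible arc loads needs size $\Omega(km)$, even if it is tailored to fixed capacities and demands (Theorem 3).

We then show that long paths cost at most one more logarithmic factor (Theorem 5). We label flow by the loss it has yet to suffer and represent the distribution of labels on each arc by a trigonometric polynomial. Such a polynomial can be shifted exactly, so no error accumulates along a path.

These are bounds on formulations and recurrences. They do not show that the running times in [9] are optimal, and we do not claim a faster approximation scheme. The remaining factor of $\log M$ for networks with long paths is open.

## 2. Preliminaries

### 2.1. Lossy networks with one sink

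A *network* consists of a directed graph $(V,E)$, gain factors $\gamma:E\to(0,1]$, distinct sources $s_1,\dots,s_k$, and a sink $t$ that is not a source. Parallel arcs are allowed. We assume that no arc leaves $t$ and that every node can reach $t$. Hence $k\le n-1\le m$.

We use the path notation of [9]. Let $\mathcal P_j$ be the set of simple $s_j$-$t$ paths. For $e\in P$, let $P_e$ be the part of $P$ from $e$ onward, and let $\gamma_P(e)=1/\prod_{e'\in P_e}\gamma(e')$. Delivering $x(P)$ units along $P$ places a *load* of $\gamma_P(e)x(P)$ on $e$. A nonnegative pair $(u,d)$ is *routable* if some $x\ge0$ satisfies

$$\sum_{P\ni e}\gamma_P(e)x(P)\le u(e)\quad\forall e,\qquad \sum_{P\in\mathcal P_j}x(P)\ge d_j\quad\forall j.$$

Let $\lambda^*(u,d)$ be the largest $\lambda$ for which $(u,\lambda d)$ is routable. Allowing walks in place of paths changes nothing, because deleting a cycle from a walk in a lossy network increases no load.

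For lengths $l\ge0$, let $\operatorname{dist}_j(l)=\min_{P\in\mathcal P_j}\sum_{e\in P}\gamma_P(e)l(e)$. By linear programming duality, $(u,d)$ is routable if and only if

$$\sum_e l(e)u(e)\ \ge\ \sum_j d_j\operatorname{dist}_j(l)\qquad\text{for all } l\ge0. \tag{1}$$

### 2.2. Formulations

A *formulation* is a finite system of linear equations and inequalities in $u$, $d$ and any auxiliary variables. Its coefficients are real numbers that may depend in any way on the network, on $\epsilon$ and on $M\ge2$. Its *size* is the number of variables, including $u$ and $d$, plus the number of inequalities.

Let $Q$ be the polyhedron of pairs $(u,d)$ for which the system has a solution, and let $\lambda_Q(u,d)=\sup\{\lambda\ge0:(u,\lambda d)\in Q\}$. For $0\le\epsilon<1$, the system is an *$\epsilon$-formulation* if

$$(1-\epsilon)\lambda^*(u,d)\le\lambda_Q(u,d)\le\lambda^*(u,d)\qquad\text{for all }(u,d)\in[1,M]^{m+k}.$$

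The *arc formulation* has one generalized flow per commodity. It is a $0$-formulation of size $O(km)$. With one source and distinct sinks, a single generalized flow suffices, since it can be decomposed into paths from that source [1].

### 2.3. Nonnegative rank

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. We need the following standard fact.

**Lemma 1 ([18, 4]).** *Let $Q$ be the projection of a polyhedron defined by equations and $R$ inequalities. Take finitely many points of $Q$ and finitely many affine functions that are nonnegative on $Q$. The matrix of values of these functions at these points has nonnegative rank at most $R+1$.*

*Proof.* By Farkas' lemma, each function agrees on the polyhedron with a nonnegative combination of the $R$ slacks and the constant 1. Evaluate these identities at one preimage of each point. □

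## 3. The lower bound

In Sect. 3.1 we bound the nonnegative rank of a class of matrices. In Sect. 3.2 we extract such a matrix from any formulation for a two-layer network. Section 3.3 gives the consequences for shortest paths and minimum cost flow.

### 3.1. A matrix of large nonnegative rank

In the application, a row $(j,p)$ will send commodity $j$ into the sink through the $p$-th of $q$ arcs. A column $(\sigma,c)$ will be a dual solution that rewards only the commodities with $\sigma_j=1$ and leaves the arcs before the $c$-th free of charge.

The proof has two steps. For given $\sigma$, each rank-one term is useful for at most one value of $c$. For given $c$, the useful terms determine $\sigma$, so there must usually be $\Omega(k)$ of them. The second step counts sign patterns, in the spirit of Alon, Frankl and Rödl [2].

**Lemma 2.** *Let $k\ge2$. Let $S$ be a nonnegative matrix with rows $(j,p)\in[k]\times[q]$ and columns $(\sigma,c)\in\{0,1\}^k\times[q]$. Suppose there are numbers $\theta_1,\dots,\theta_q$, and $\delta,U>0$ with $\delta U\le(kq)^{-2}$, such that*

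*(a) every entry is at most $U$;*

*(b) $S(j,p;\sigma,c)\le\delta$ if $\sigma_j=0$ and $p<c$;*

*(c) $S(j,c;\sigma,c)\ge\theta_c+1/4$ if $\sigma_j=0$, and $S(j,c;\sigma,c)<\theta_c$ if $\sigma_j=1$.*

*Then $S$ has nonnegative rank at least $kq/150$.*

*Proof.* Suppose that $S(j,p;\sigma,c)=\sum_{r=1}^R A_r(j,p)B_r(\sigma,c)$ with nonnegative factors and $R<kq/150$. Scale each term so that $\max A_r=1$. Then $B_r\le U$ by (a).

Put $\alpha=\sqrt{\delta/U}$. Let $f_r(j)$ be the least $p$ with $A_r(j,p)\ge\alpha$, and let
$$c_r(\sigma)=\min\{f_r(j):\sigma_j=0\}.$$
A minimum over an empty set is $\infty$. Call $r$ *active* in column $(\sigma,c)$ if $c_r(\sigma)=c$.

Consider an entry $S(j,c;\sigma,c)$ with $\sigma_j=0$, and a term $r$ that is not active in its column. If $c_r(\sigma)>c$, then $A_r(j,c)<\alpha$, so the term contributes at most $\alpha U=\sqrt{\delta U}$. If $c_r(\sigma)<c$, then $A_r(j',p)\ge\alpha$ for some $j'$ with $\sigma_{j'}=0$ and some $p<c$. By (b) we have $B_r(\sigma,c)\le\delta/\alpha$, so the term again contributes at most $\sqrt{\delta U}$.

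The inactive terms therefore contribute at most $R/(kq)<1/4$ in total. If $Y$ is the set of active terms, then (c) gives

$$\sum_{r\in Y}A_r(j,c)B_r(\sigma,c)\ \begin{cases}>\theta_c&\text{if }\sigma_j=0,\\ <\theta_c&\text{if }\sigma_j=1.\end{cases} \tag{2}$$

Fix $c$ and $Y$. The equations $\sum_{r\in Y}A_r(j,c)y_r=\theta_c$ define at most $k$ hyperplanes in $\mathbf R^{Y}$. These cut the space into at most $\sum_{i\le|Y|}\binom ki$ open cells [15, Sect. 6.1]. By (2), different vectors $\sigma$ with active set $Y$ give points $(B_r(\sigma,c))_{r\in Y}$ in different cells. So the number of such $\sigma$ is at most

$$\sum_{i\le|Y|}\binom ki\le4^{|Y|}\sum_{i=0}^k\binom ki4^{-i}=4^{|Y|}(5/4)^k. \tag{3}$$

It remains to find a $c$ for which only a few small sets $Y$ are likely. List the distinct finite values of $f_r$ in increasing order. Let $w_r(c)\in\{1,2,\dots\}$ be the position of $c$ in this list, with $w_r(c)=\infty$ if $c$ is absent. Then $\sum_c2^{-w_r(c)}\le1$.

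Choose $\sigma$ uniformly at random. If $c_r(\sigma)$ has position at least $i$, then $\sigma_j=1$ for $i-1$ specified indices $j$, one for each earlier value in the list. This has probability at most $2^{1-i}$. Let $W_c(\sigma)$ be the sum of $w_r(c)$ over the terms active in column $(\sigma,c)$. Each term contributes at most $\sum_{i\ge1}2^{1-i}=2$ to $\sum_c\mathbf E\,W_c$. Hence some $c$ satisfies

$$\mathbf E\,W_c+\sum_r2^{-w_r(c)}\le\rho,\qquad\text{where }\rho=3R/q<k/50.$$

Fix this $c$. By Markov's inequality, at least $2^{k-1}$ vectors $\sigma$ have $W_c(\sigma)\le2\rho$. The number of sets $Y$ with $\sum_{r\in Y}w_r(c)\le2\rho$ is at most
$$2^{2\rho}\prod_r\bigl(1+2^{-w_r(c)}\bigr)\le4^{\rho}\exp(\rho),$$
and each of them has $|Y|\le2\rho$. Combining this with (3) gives
$$2^{k-1}\le64^{\rho}\exp(\rho)\,(5/4)^k.$$
Taking binary logarithms, $0.67k-1\le7.5\rho<0.15k$. This is false for $k\ge2$. □

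### 3.2. Two-layer networks

Let $k\ge2$, $m\ge2k$ and $1\le K\le k$. Choose integers $0\le g_0<g_1<\dots<g_K$ such that

$$(1-\epsilon)g_i\ge g_{i-1}+1\qquad(1\le i\le K), \tag{4}$$

and write $g=g_K$. The network has $h=\lfloor m/2k\rfloor$ intermediate nodes, called *hubs*. Every source is joined to every hub by an arc of gain 1. Every hub $v$ is joined to $t$ by $K$ *exits* $(v,1),\dots,(v,K)$, where exit $(v,i)$ has gain $g_i/g$.

There are $m'=h(k+K)\le m$ arcs, of which $q=hK\le m/2$ are exits. We number the exits in lexicographic order.

**Lemma 3.** *If $M\ge m^6g^2$, then every $\epsilon$-formulation for this network has size at least $mK/1800$.*

*Proof.* Add to the formulation a variable $\nu$ and the $2(m'+k)$ inequalities
$$1\le u(e)\le M,\qquad \nu\le d_j\le M\nu.$$
Call the new projection $Q'$. Every $(u,d)\in Q'$ is routable. Indeed, the new inequalities force $\nu\ge0$. If $\nu=0$ then $d=0$. Otherwise $d/\nu\in[1,M]^k$, and so $\lambda^*(u,d/\nu)\ge\lambda_Q(u,d/\nu)\ge\nu$.

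*The columns.* Given $\sigma\in\{0,1\}^k$ and an exit $c=(v,i)$, define lengths as follows.

- The arc from $s_j$ to $v$ has length $\sigma_jg_{i-1}$.
- The arc from $s_j$ to any other hub has length $\sigma_jg$.
- Exit $(v,i')$ has length $\max\{0,g_{i'}-g_{i-1}\}$.
- The exits of all other hubs have length 0.

All lengths lie in $[0,g]$. On a path from $s_j$ through an exit of gain $g_{i'}/g$, the two lengths sum to at least $\sigma_jg_{i'}$. Thus $\operatorname{dist}_j(l)\ge\sigma_jg$. By (1), the function
$$\Phi_{\sigma,c}(u,d)=\sum_el(e)u(e)-g\sum_j\sigma_jd_j$$
is nonnegative on $Q'$.

*The rows.* Put $H=M/2$ and $\delta=2kmg/H$. Then $\delta\le2/(m^4g)<1/4$.

Given $j$ and an exit $p$ of gain $g_{i'}/g$, let $P$ be the path from $s_j$ through $p$. Give the two arcs of $P$ capacity $H+2k$, and give every other arc capacity $2k$. Give commodity $j$ demand $Hg_{i'}/g+2$, and give every other commodity demand 2. This pair $(u,d)$ lies in $[1,M]^{m'+k}$.

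The pair is routable: send $H$ units into $P$, and send two units of each commodity through an exit of gain 1. On the other hand, at most $Hg_{i'}/g+2km\le2d_j$ units can reach $t$. So $1\le\lambda^*(u,d)\le2$, and $\lambda=\lambda_Q(u,d)$ lies in $[1-\epsilon,2]$. Since $Q$ is closed, the point $(u,\lambda d)$ belongs to $Q'$. We take it as row $(j,p)$.

*The entries.* Let $S(j,p;\sigma,c)$ be the value of $\Phi_{\sigma,c}/H$ at this point. Writing $l(P)$ for the sum of the two lengths on $P$, we have

$$S(j,p;\sigma,c)=l(P)-\lambda\sigma_jg_{i'}+\frac1H\Bigl(2k\sum_el(e)-2\lambda g\sum_{j'}\sigma_{j'}\Bigr).$$

Both terms in parentheses lie in $[0,2kmg]$, so the last summand has absolute value at most $\delta$.

We check the hypotheses of Lemma 2. Condition (a) holds with $U=3g$. Since $kq\le m^2/4$, we have $\delta U\le6/m^4\le(kq)^{-2}$. If $\sigma_j=0$ and $p<c$, then $l(P)=0$, which gives (b).

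For (c), let $p=c=(v,i)$ and put $\theta_c=g_i-g_{i-1}-1/2$. If $\sigma_j=0$, then $l(P)=g_i-g_{i-1}$, so the entry is at least $\theta_c+1/4$. If $\sigma_j=1$, then $l(P)=g_i$, so by (4) the entry is at most
$$\epsilon g_i+\delta\le g_i-g_{i-1}-1+\delta<\theta_c.$$

Let the original formulation have $R$ inequalities. Lemmas 1 and 2 give $R+2(m'+k)+1\ge khK/150$. The left side is at most three times the size of the formulation, and $kh\ge m/4$. □

**Theorem 1.** *Let $0\le\epsilon<1$, $k\ge2$, $m\ge2k$, $1\le K\le k$, and $M\ge m^8(1-\epsilon)^{-2K}$. There is a lossy network with $k$ sources, one sink and at most $m$ arcs for which every $\epsilon$-formulation has size at least $mK/1800$. Every source-sink path has two arcs, and the gain factors are ratios of integers not exceeding $M$. In particular, the bound is*

1. *$\Omega(km)$ if $\epsilon=0$ and $M\ge m^8$;*
2. *$\Omega(m\min\{k,\epsilon^{-1}\log M\})$ if $0<\epsilon\le1/2$ and $M\ge m^{16}$;*
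3. *$\Omega(km)$ for any fixed $\epsilon<1$, for some $M$ with $\log M=O(k+\log m)$.*

*Proof.* Let $g_0=0$ and $g_i=\lceil(g_{i-1}+1)/(1-\epsilon)\rceil$. Then (4) holds, and $g_i\le(g_{i-1}+2)/(1-\epsilon)$. By induction, $g\le2K(1-\epsilon)^{-K}\le m(1-\epsilon)^{-K}$, so Lemma 3 applies.

For the first and third cases take $K=k$. For the second take $K=\min\{k,\lfloor(\ln M)/(8\epsilon)\rfloor\}$, and use $(1-\epsilon)^{-2K}\le\exp(4\epsilon K)\le\sqrt M$. □

Large losses are needed only for the factor $\log M$. If $K\le1/(4\epsilon)$, then $g_i=2(K+i)$ satisfies (4). So for $0<\epsilon\le1/4$ and $M\ge4m^8$, Lemma 3 gives the bound $\Omega(m\min\{k,\epsilon^{-1}\})$ in a network where every path has gain at least $1/2$.

### 3.3. Generalized shortest paths and minimum cost flow

A *recurrence* for a network is a fixed sequence of values that begins with the arc lengths. Each later value is the minimum of two earlier values, the sum of two earlier values, or a nonnegative constant times an earlier value. The constants may depend on the gain factors.

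This covers Bellman–Ford style methods with a fixed schedule of updates and any number of labels per node. In an acyclic network, $O(m)$ values give the generalized distances from one source to all nodes. We bound the opposite direction by turning a recurrence into a linear program, an idea that goes back to Martin, Rardin and Campbell [14].

**Theorem 2.** *Consider a recurrence for the network of Theorem 1 with values $Z_1,\dots,Z_k$ such that $\operatorname{dist}_j(l)\le Z_j(l)\le\operatorname{dist}_j(l)/(1-\epsilon)$ for all $l\ge0$. Then it has $\Omega(mK)$ values.*

*Proof.* Suppose it has $s$ values, and introduce a variable for each. Require the length variables to be nonnegative. Replace $w=\min\{w',w''\}$ by $w\le w'$ and $w\le w''$. Replace $w=w'+w''$ by $w\le w'+w''$, and $w=aw'$ by $w\le aw'$. For fixed $l\ge0$, the true values satisfy these $O(s)$ homogeneous inequalities and dominate every other solution.

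For $d\ge0$, the condition
$$\sum_el(e)u(e)\ge\sum_jd_jZ_j(l)\quad\text{for all }l\ge0$$
therefore says that a linear form, with coefficients linear in $(u,d)$, is nonnegative on this cone. By Farkas' lemma, this holds exactly when the form is a nonnegative combination of the defining inequalities. That is a linear system of size $O(s)$ in $u$, $d$ and the multipliers. By (1), it is an $\epsilon$-formulation. □

The restriction to recurrences matters. In this network, an algorithm that sorts can compute all $k$ distances in $O(m\log m)$ operations by building a lower envelope of lines at each hub.

Next we let the linear program depend on the capacities and demands, and ask only that it serve every vector of arc costs. The *load polytope* of an instance is the set of arc load vectors of flows that respect the capacities and meet the demands exactly.

**Theorem 3.** *For $k\ge2$ and $m\ge2k$, there is a lossy single-sink instance with $k$ commodities and at most $m+k$ arcs, specified by integers not exceeding $m^9$, such that every linear system that projects onto its load polytope has size $\Omega(km)$.*

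*Proof.* Take the network of Theorem 1 with $\epsilon=0$, $K=k$ and $M=m^8$. Add an arc $e_j$ of gain 1 from each $s_j$ to $t$. Set all capacities and demands to $mM$.

Let $0\le u\le M$ and $d\ge0$. Then $(u,d)$ is routable in the original network if and only if some $f$ in the load polytope has $f(e)\le u(e)$ on the original arcs and $f(e_j)=mM-d_j$ for all $j$. So a system for the load polytope yields a $0$-formulation of at most three times its size. □

## 4. Compact formulations

We now show that Theorem 1 is nearly tight. In Sect. 4.1 we bound the range of losses that matter. Section 4.2 applies standard rounding, which matches the lower bound when paths are short. Sections 4.3 and 4.4 remove the dependence on path length.

In the constructions we assume $0<\epsilon\le1/10$ and obtain error at most $8\epsilon$. Running them with $\epsilon/10$ gives the theorems as stated.

### 4.1. Reduced losses

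We use a form of relabeling [17]. Let $\mu(v)$ be the highest gain of a path from $v$ to $t$, with $\mu(t)=1$. The *reduced loss* of an arc $e=(v,w)$ is
$$\tau(e)=\ln\frac{\mu(v)}{\gamma(e)\mu(w)}\ \ge0.$$
We extend $\tau$ additively to paths and walks. Telescoping gives

$$\gamma_P(e)=\exp(\tau(P_e))/\mu(v). \tag{5}$$

Put $X=\ln(mM/\epsilon)$.

**Lemma 4.** *For $(u,d)\in[1,M]^{m+k}$, the demands $\lambda^*(u,d)\,d/(1+\epsilon)$ can be routed on paths with $\tau(P)\le X$.*

*Proof.* Take an optimal flow $x$. By (5), a path $P\in\mathcal P_j$ with $\tau(P)>X$ places a load of at least $\exp(X)x(P)/\mu(s_j)$ on its first arc. The total capacity is at most $mM$. So the sum of $x(P)/\mu(s_j)$ over all such paths, of all commodities, is at most $\epsilon$.

Deliver each such amount $x(P)$ along a highest-gain path from $s_j$ instead. That path has reduced loss 0. Since the network is lossy, this adds at most $x(P)/\mu(s_j)$ to the load of any arc. Each load grows by at most $\epsilon\le\epsilon u(e)$ in total. Divide the flow by $1+\epsilon$. □

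### 4.2. Networks with short paths

**Theorem 4.** *Let $0<\epsilon<1$. A lossy single-sink network in which every source-sink path has at most $L$ arcs has an $\epsilon$-formulation of size $O(m\min\{k,L\epsilon^{-1}\log(mM)\})$.*

*Proof.* The arc formulation has size $O(km)$, so we may assume $1/\epsilon=O(k)$. Then $X=O(\log(mM))$.

Round each $\tau(e)$ up to a multiple $\tau'(e)$ of $\epsilon/L$. Create a copy $(v,\xi)$ of each node for every multiple $\xi$ of $\epsilon/L$ in $[0,X+\epsilon]$. For $e=(v,w)$, join $(v,\xi)$ to $(w,\xi-\tau'(e))$ whenever both exist. The formulation asks for a traditional flow $y$ in which $d_j$ units enter at the copies of $s_j$, all flow leaves at $(t,0)$, and
$$\sum_\xi\exp(\xi)\,y(e,\xi)\le\mu(v)u(e)\qquad\text{for each }e=(v,w).$$

Decomposing $y$ into paths and applying (5) shows that $\lambda_Q\le\lambda^*$. Conversely, rounding increases each $\tau(P_e)$ by at most $\epsilon$. So Lemma 4 gives $\lambda_Q\ge\exp(-2\epsilon)\lambda^*$. The size is $O(mLX/\epsilon)$. □

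### 4.3. A small cone that contains all translates of a peak

In Sect. 4.2 the label $\xi$ had to return to a grid after each arc. To avoid this, we replace a label by a narrow peak centered at it. We need a cone of nonnegative functions that has few generators and yet contains the peak in every position.

The construction uses Dolph's Chebyshev window [7]. It reflects the known principle that $T$ moments locate a distribution to within about $1/T$; see, for example, [13].

Let $\Pi=2X+3$ and $\eta=\exp(-3X)$. All functions below are defined on the circle $\mathbf R/\Pi\mathbf Z$.

**Lemma 5.** *For some $T=O(X^2/\epsilon)$, there is a cone $\mathcal C$ generated by $2T+1$ nonnegative trigonometric polynomials of degree at most $T$, and a probability density $\psi$, such that*

1. *$\psi$ has mass at most $2\eta$ outside $[-2\epsilon,2\epsilon]$;*
2. *every translate of $\psi$ belongs to $\mathcal C$.*

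*Proof.* Let $\beta=\pi\epsilon/\Pi\le\pi/4$, and let $C_T$ be the Chebyshev polynomial of degree $T$. Define
$$\varphi_0(\xi)=C_T\!\left(\frac{\cos(\pi\xi/\Pi)}{\cos\beta}\right)^2.$$
Since $C_T^2$ is even, $\varphi_0$ is a polynomial of degree $T$ in $\cos(2\pi\xi/\Pi)$.

For $\epsilon\le|\xi|\le\Pi/2$, the argument of $C_T$ lies in $[0,1]$, so $\varphi_0(\xi)\le1$. For $|\xi|\le\epsilon/2$, the argument is at least
$$\frac{\cos(\beta/2)}{\cos\beta}\ge1+2\sin\frac{3\beta}4\sin\frac\beta4\ge1+\frac{\beta^2}4\ge\cosh\frac\beta2,$$
so $\varphi_0(\xi)\ge\cosh^2(T\beta/2)\ge\exp(T\beta)/4$.

Take $T=\lceil\beta^{-1}\ln(4\Pi/(\epsilon\eta))\rceil$. Then the density $\varphi=\varphi_0/\int\varphi_0$ has mass at most $\eta$ outside $[-\epsilon,\epsilon]$. The convolution $\psi=\varphi*\varphi$ therefore has the first property.

Let $N=2T+1$ and $\xi_a=a\Pi/N$ for $0\le a<N$. Let $\mathcal C$ be generated by the functions $\varphi(\cdot-\xi_a)$. A trigonometric polynomial of degree less than $N$ has the same average over the points $\xi_a$ as over the circle. As a function of $y$, the product $\varphi(\xi-y)\varphi(y-z)$ has degree at most $2T$. Hence, for every $z$,
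$$\psi(\xi-z)=\int\varphi(\xi-y)\varphi(y-z)\,dy=\frac\Pi N\sum_a\varphi(\xi_a-z)\,\varphi(\xi-\xi_a).$$
The coefficients $\varphi(\xi_a-z)$ are nonnegative, which proves the second property. □

### 4.4. General lossy networks

Delete the arcs with $\tau(e)>X$. Represent points of the circle by numbers in $[-1,2X+2)$. Split this range into $J=[-1,X+1]$ and its complement $J'$. The part $J'$ is a buffer that keeps labels from wrapping around the circle.

The formulation has a function $F_e\in\mathcal C$ for each arc and a function $G_j\in\mathcal C$ for each source. Informally, $F_e(\xi)$ is the density of flow that enters $e$ with reduced loss $\xi$ still ahead of it, measured in units delivered at $t$. Write $D=\sum_jd_j$. The constraints are

$$\int G_j=d_j\qquad\forall j, \tag{6}$$

$$\sum_{e\text{ out of }v}F_e(\xi)=\sum_{e\text{ into }v}F_e(\xi+\tau(e))+\sum_{j:s_j=v}G_j(\xi)\qquad\forall v\ne t,\ \forall\xi, \tag{7}$$

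$$\sum_{e\text{ into }t}F_e(\xi+\tau(e))=D\,\psi(\xi)\qquad\forall\xi, \tag{8}$$

$$\int_J\exp(\xi)F_e(\xi)\,d\xi\le\mu(v)u(e)\qquad\forall e=(v,w), \tag{9}$$

$$\sum_e\int_{J'}F_e\le2n\eta D. \tag{10}$$

Each function is given by $2T+1$ nonnegative variables. Each identity in (7) and (8) compares trigonometric polynomials of degree at most $T$, so it amounts to $2T+1$ linear equations. This is therefore a formulation of size $O(mT)$. In the next two lemmas, $(u,d)\in[1,M]^{m+k}$.

**Lemma 6.** $\lambda_Q(u,d)\ge\exp(-4\epsilon)\lambda^*(u,d)$.

*Proof.* Let $x$ be the flow of Lemma 4, chosen to meet its demands exactly and then scaled by $\exp(-3\epsilon)$. Set
$$F_e(\xi)=\sum_{P\ni e}x(P)\,\psi(\xi-\tau(P_e)),\qquad G_j(\xi)=\sum_{P\in\mathcal P_j}x(P)\,\psi(\xi-\tau(P)).$$
These functions lie in $\mathcal C$ by Lemma 5. Constraints (6)–(8), for the demands that $x$ delivers, hold path by path.

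Every center $z=\tau(P_e)$ lies in $[0,X]$, so the corresponding translate has mass at most $2\eta$ in $J'$. A path has fewer than $n$ arcs, which gives (10).

Since $2\eta\exp(X+1)\le\epsilon$ and $z\ge0$, we have
$$\int_J\exp(\xi)\psi(\xi-z)\,d\xi\le\exp(z+2\epsilon)+2\eta\exp(X+1)\le\exp(z+3\epsilon).$$
With (5) and the scaling of $x$, this gives (9). □

**Lemma 7.** $\lambda^*(u,d)\ge\exp(-4\epsilon)\lambda_Q(u,d)$.

*Proof.* Take a solution for $(u,\lambda d)$ with $\lambda>0$, so that $D=\lambda\sum_jd_j$. Release fluid at each $s_j$, with labels distributed according to the density $G_j$. At a node $v\ne t$, divide the fluid with label $\xi$ among the outgoing arcs in proportion to the values $F_e(\xi)$. When fluid crosses $e$, subtract $\tau(e)$ from its label, modulo $\Pi$.

We claim that the fluid entering $e$ during the first $i$ steps has total density at most $F_e$. This holds for $i=0$. If it holds for $i$, then the fluid that has been released at $v$ or has arrived there has density at most the right side of (7). Its share on an outgoing arc $e$ is therefore at most $F_e$, which proves the claim for $i+1$. The same bound shows that there is no fluid to divide where all outgoing $F_e(\xi)$ vanish.

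Since $\sum_e\int F_e$ is finite, the amount still moving after $i$ steps tends to zero. So all $\lambda d_j$ units released at $s_j$ reach $t$ along finite walks. By (8), the final labels have density at most $D\psi$.

Discard the fluid that ever enters an arc with a label in $J'$, and the fluid whose final label is outside $[-2\epsilon,2\epsilon]$. By (10) and Lemma 5, the amount discarded is at most
$$(2n+2)\eta D\le4nkM\eta\cdot\lambda d_j\le\epsilon\lambda d_j\qquad\text{for every }j.$$
Here we used $n\le2m$, $k\le m$ and $\eta=(\epsilon/mM)^3$.

Follow any remaining fluid backward along its walk, starting from its final label $\xi_0\in[-2\epsilon,2\epsilon]$. If its label after an arc $e$ is $\xi\in J$, then $\xi+\tau(e)$ lies in $[-1,2X+1]$. This number is therefore its label on entering $e$, without reduction modulo $\Pi$. It lies in $J$ because the fluid was not discarded. By induction, the label on entering any arc equals $\xi_0$ plus the reduced loss of the rest of the walk, that arc included.

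Now deliver one unit of flow along the walk for each unit of remaining fluid. By (5), a unit that enters $e=(v,w)$ with label $\xi$ causes a load of at most $\exp(\xi+2\epsilon)/\mu(v)$. By (9), the total load on $e$ is at most $\exp(2\epsilon)u(e)$. Commodity $j$ receives at least $(1-\epsilon)\lambda d_j$. Thus $\lambda^*\ge(1-\epsilon)\exp(-2\epsilon)\lambda\ge\exp(-4\epsilon)\lambda$. □

**Theorem 5.** *Let $0<\epsilon<1$. Every lossy single-sink network has an $\epsilon$-formulation of size $O(m\min\{k,\epsilon^{-1}\log^2(mM)\})$.*

*Proof.* Replace $d$ by $\exp(4\epsilon)d$ in (6)–(10). By Lemmas 6 and 7, the resulting system satisfies $(1-8\epsilon)\lambda^*\le\lambda_Q\le\lambda^*$, and its size is $O(mX^2/\epsilon)$. If $1/\epsilon=O(k)$, then $X=O(\log(mM))$. Use this system or the arc formulation, whichever is smaller. □
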